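\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\avg}[1]{\left\langle#1\right\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{An Order Barrier for Adaptive Gradient Descent Optimizers in Incremental Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive optimizers such as ADAM in general miss the minimum when they visit $N$ mini-batches in a fixed cyclic order, however small the learning rate is. We determine how far this bias can be reduced by the design of the optimizer. If its $k$ buffers decay with factors $\lambda_1,\dots,\lambda_k$, the bias is at least a constant times the adaptivity times $\prod_i|1-\lambda_i^N|$. This barrier holds for $N\ge 2k+3$, even if the optimizer is designed for the given $N$, and it fails for $2\le N\le 2k+2$. We prove it in two forms. Near alternating gradients it holds for all twice differentiable sign-symmetric optimizers in any dimension, with an explicit constant that depends only on $k$. For analytic component-wise optimizers it holds for almost all training data. ADAM attains the barrier, with a bias of order $(1-\beta_1^N)(1-\beta_2^N)$, and cascades of moving averages attain it for every $k$. For these methods we also prove local convergence in incremental mode.
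\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{raining} a neural network means minimizing an average
\[
f(w)=\frac1N\sum_{t=0}^{N-1}f_t(w),\qquad w\in\R^n,
\]
where $f_t$ is the loss on the $t$-th mini-batch. In batch mode the optimizer receives $\nabla f$ in every step. In incremental mode it receives $\nabla f_0,\dots,\nabla f_{N-1}$ in cyclic order, as it does when the data are shuffled once before training. Adaptive optimizers such as ADAM \cite{Kingma} summarize past gradients in a few buffers and use them to scale the step.

Bock and Wei{\ss} \cite{Bock} treat these optimizers as discrete dynamical systems. In batch mode a minimum $w_\star$ gives a fixed point, and the eigenvalues of the Jacobian yield local convergence. Their paper leaves three matters open. It asks how the incremental system is related to the batch system. It calls for a statement about the whole family of adaptive methods, which is too large to be treated one algorithm at a time. It also finds that AdaGrad escapes the analysis because one of its eigenvalues equals $1$.

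In incremental mode the gradients $\nabla f_t(w_\star)$ need not vanish, only their sum does. The buffers keep oscillating, and the weights are pushed away from $w_\star$. For ADAM this bias is well known \cite{Reddi,Zhang}. The question is how much of it is unavoidable. Once $N$ is fixed, could a better update rule with the same memory cancel the bias, or at least its leading terms?

The contribution of this paper is the answer
\begin{equation}\label{eq:informal}
\text{bias}\ \ge\ c\cdot\text{adaptivity}\cdot\prod_{i=1}^k|1-\lambda_i^N|\qquad\text{for }N\ge2k+3,
\end{equation}
where the $\lambda_i$ are the eigenvalues of the buffer dynamics. Theorems \ref{th:barrier} and \ref{th:general} make this precise. Thus the stable eigenvalues that give convergence in batch mode bound the error from below in incremental mode, and an eigenvalue $1$ removes the bound. Each buffer with decay factor $1-\delta$ buys at most one power of $\delta$. ADAM obtains one power from each of its two buffers and is therefore of optimal order.

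Section \ref{sec:setting} sets up the incremental system. Section \ref{sec:barrier} proves the barrier with an explicit constant and shows that ADAM attains it. Section \ref{sec:general} extends it to general training data, and Section \ref{sec:other} applies it to other optimizers. Section \ref{sec:conclusion} discusses its limits. The longer proofs are in the appendix.

\section{Periodic Orbit Analysis}\label{sec:setting}
\subsection{Notation}
We write $\norm\cdot$ for the Euclidean norm and $\rho$ for the spectral radius. A list $G=(g_0,\dots,g_{N-1})$ of vectors in $\R^n$ is identified with an $N$-periodic sequence. Its mean is $\avg g$, and $\norm G_\infty=\max_t\norm{g_t}$. The constant list with entry $x$ is $x\one$. We put
\[
Z=\{G:\avg g=0\},\qquad G(w)=(\nabla f_0(w),\dots,\nabla f_{N-1}(w)),
\]
so $w$ is a critical point of $f$ exactly when $G(w)\in Z$. All $f_t$ are $C^2$.

\subsection{Related Work}
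We study Algorithm \ref{alg:generic}. For ADAM the state is $s=(m,v)$ and, component-wise,
\[
T(s,g)=(m^+,v^+)=\big(\beta_1m+(1-\beta_1)g,\ \beta_2v+(1-\beta_2)g^2\big),\qquad U(s,g)=m^+\phi(v^+),
\]
with one of the two normalizations
\begin{equation}\label{eq:phi}
\phi(v)=\frac1{\sqrt{v+\epsilon^2}}\quad\text{as in \cite{Bock}},\qquad \phi(v)=\frac1{\sqrt v+\epsilon}\quad\text{as in \cite{Kingma}}.
\end{equation}
The factor $\zeta_t$ covers bias correction.

\begin{algorithm}[h]
\caption{Generic optimizer in incremental mode}\label{alg:generic}
\begin{algorithmic}[1]
\REQUIRE $S\subset\R^d$, continuous maps $T:S\times\R^n\to S$ and $U:S\times\R^n\to\R^n$, $s_0\in S$, $w_0\in\R^n$, non-increasing $\alpha_t>0$ with $\sum\alpha_t=\infty$, and $\zeta_t\to1$ exponentially
\FOR{$t=0,1,2,\dots$}
\STATE $g_t=\nabla f_{t\bmod N}(w_t)$
\STATE $s_{t+1}=T(s_t,g_t)$
\STATE $w_{t+1}=w_t-\alpha_t\zeta_t\,U(s_t,g_t)$
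\ENDFOR
\end{algorithmic}
\end{algorithm}

The batch theory now includes sharp local rates \cite{DJR} and the dynamics beyond the stability bound \cite{Loh}. For cyclic data, Reddi et al.\ \cite{Reddi} construct problems on which ADAM fails. They remark that methods which average squared gradients over a window of essentially fixed size share this defect. In their construction for general $\beta_1,\beta_2$, the number $N$ is chosen after the hyperparameters. Shi et al.\ \cite{Shi} and Zhang et al.\ \cite{Zhang} fix the problem first and prove convergence to a neighbourhood of the critical points for $\beta_2$ near $1$. We also fix $N$ first, and then allow the whole update rule to be chosen.

The averaged update used below is known for particular methods. Baek et al.\ \cite{Baek} derive it for incremental ADAM and identify its limit as $\beta_2\to1$. Kar \cite{Kar} uses periodic second moments to study rare tokens. Dereich and Jentzen \cite{DJ} introduce the corresponding vector field for independent samples. With independent samples the bias can be removed by delaying the normalization \cite{Zhou,ADOPT}. Optimizers with $k$ memory units are designed in \cite{Szegedy}. We are not aware of an earlier lower bound on the bias for all optimizers with a given memory and a given $N$.

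The name of the result is borrowed from Dahlquist's bound on the order of stable multistep methods \cite{Dahlquist}. The role of the eigenvalue $1$ resembles the internal model principle of control theory \cite{Francis}. Averaging, adjoint variables and deadbeat inputs are classical tools; see \cite{Bittanti} for periodic linear systems.

\subsection{Idea}
Let $F(G)$ be the mean update during an epoch with gradients $G$. An unbiased optimizer has $F=0$ on $Z$, so that $F(G)=P(G)\avg g$ with an effective learning rate $P$. If the optimizer is adaptive, $P$ depends on $G$. Then the Hessian of $F$ couples gradients that lie far apart in the epoch.

A system with $k$ buffers can transmit little over such distances. There are perturbations of $k+1$ consecutive gradients that, to first order, leave no trace in the buffers, and two of them with disjoint supports do not interact. These perturbations form a basis whose determinant is controlled by the product in \eqref{eq:informal}. Comparing the two descriptions of the Hessian gives the barrier. At alternating gradients the system becomes time-invariant, and the comparison reduces to polynomial interpolation.

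\subsection{Preliminaries}
We say that the optimizer \emph{forgets} on an open set $\Omega$ of lists if, for $G\in\Omega$, the recursion $s_{t+1}=T(s_t,g_t)$ has an $N$-periodic solution $s_t(G)$ with the following properties.
\begin{enumerate}
\item $T$ and $U$ are $C^2$ near the points $(s_t(G),g_t)$, and $s_t(G)$ is $C^2$ in $G$.
\item With $A_t=\partial_sT(s_t(G),g_t)$, the matrix $M(G)=A_{N-1}\cdots A_0$ satisfies $\rho(M(G))<1$.
\item Every state sequence driven by inputs $\tilde g_t$ with $\tilde g_t-g_t\to0$ satisfies $s_t-s_t(G)\to0$.
\end{enumerate}
By the third property this \emph{steady state} is the only $N$-periodic solution. We define the \emph{drift} $F$ and the \emph{gain} $P$ by
\[
F(G)=\frac1N\sum_{t=0}^{N-1}U(s_t(G),g_t),\qquad P(G)x=DF(G)[x\one].
\]
The \emph{bias} is the restriction of $F$ to $Z$. The optimizer is \emph{adaptive} if $P$ is not constant on $Z$. Gradient descent, with or without momentum, has no bias and a constant gain.

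A run \emph{settles} if the limits $\hat w_t=\lim_{j\to\infty}w_{jN+t}$ exist for $0\le t<N$. This includes convergence to a point and convergence to an $N$-cycle.

\begin{lemma}\label{lem:limit}
If a run settles and $\hat G=(\nabla f_t(\hat w_t))_t\in\Omega$, then $F(\hat G)=0$.
\end{lemma}
\begin{proof}
We have $\zeta_tU(s_t,g_t)=F(\hat G)+r_t+o(1)$ with an $N$-periodic sequence $r$ of mean zero. By Abel summation the partial sums of $\alpha_tr_t$ are bounded. Hence $(w_0-w_\tau)/\sum_{t<\tau}\alpha_t\to F(\hat G)$. The left side tends to $0$.
\end{proof}

Conversely, stable zeros of the drift attract the algorithm. The following averaging result is proved in Appendix \ref{app:local}.

\begin{theorem}\label{th:local}\textbf{Local convergence in incremental mode.}
Let $\Phi(w)=F(G(w))$. Assume that $G(\hat w)\in\Omega$, that $\Phi(\hat w)=0$, and that all eigenvalues of $D\Phi(\hat w)$ have positive real part. Fix $s_0$. There is a neighbourhood of $\hat w$ such that, for every sufficiently small constant learning rate $\alpha$, all runs starting in it converge exponentially to one $N$-cycle at distance $O(\alpha)$ from $\hat w$.
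\end{theorem}

\section{Barrier Proof}\label{sec:barrier}
In this section $n$ and $d$ are arbitrary, and the optimizer may couple the components in any way. We assume that it is \emph{sign-symmetric}: there is a linear map $J$ with $J^2=I$, $JS=S$ and
\[
T(Js,-g)=JT(s,g),\qquad U(Js,-g)=-U(s,g).
\]
For ADAM, $J(m,v)=(-m,v)$. Let $N$ be even, and let the optimizer forget near the alternating list $G_a=((-1)^ta)_t$, where $a\in\R^n$ may have any size.

The substitution $y_t=J^ts_t$, $\gamma_t=(-1)^tg_t$ gives
\begin{equation}\label{eq:demod}
y_{t+1}=JT(y_t,\gamma_t),\qquad F=\avg{(-1)^tU(y_t,\gamma_t)}.
\end{equation}
At $G_a$ the input is the constant $a$. The periodic solution is unique, so it equals its own shift and is a constant $y_a$. In particular $F(G_a)=0$. Put
\[
A=J\,\partial_sT(y_a,a),\qquad B=J\,\partial_gT(y_a,a).
\]
Then $M(G_a)=A^N$, and so $\rho(A)<1$. Choose a polynomial
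\[
\chi(z)=\prod_{i=1}^k(z-\lambda_i)\quad\text{with}\quad\chi(A)=0,\ |\lambda_i|<1,\qquad\text{and put}\qquad\kappa=\prod_{i=1}^k|1-\lambda_i^N|.
\]
The minimal polynomial is one choice. For ADAM we have $A=\diag(-\beta_1I,\beta_2I)$. Hence we can take $k=2$ and $\kappa=(1-\beta_1^N)(1-\beta_2^N)$ in every dimension.

We abbreviate $P(a)=P(G_a)$. Its derivative $P'(a)$ is the bilinear map $(x,x')\mapsto D^2F(G_a)[G_x,x'\one]$. The operator norm $\norm{P'(a)}$ measures how strongly the effective learning rate reacts to the size of the gradients.

\begin{lemma}\label{lem:hessian}
We have $DF(G_a)[\xi]=P(a)\avg\xi$. Moreover, for $x,x'\in\R^n$ there is a vector-valued Laurent polynomial $R(z)=\sum_{|j|\le k}R_jz^j$ such that, whenever $z^N=1$,
\begin{equation}\label{eq:kernel}
D^2F(G_a)\big[((-z)^tx)_t,\ (z^{-t}x')_t\big]=\frac{R(z)}{\chi(z)\chi(-1/z)}.
\end{equation}
Here the Hessian is extended bilinearly to complex lists.
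\end{lemma}
\begin{proof}
Let $\Lambda=-\partial_sU(y_a,a)(I+A)^{-1}$ and
\[
H(y,\gamma)=U(y,\gamma)+\Lambda\big(JT(y,\gamma)+y\big).
\]
Since $\avg{(-1)^t(y_{t+1}+y_t)}=0$, equation \eqref{eq:demod} gives $F=\avg{(-1)^tH(y_t,\gamma_t)}$ for all lists near $G_a$. By the choice of $\Lambda$ we have $\partial_yH(y_a,a)=0$. Therefore $DF(G_a)[\xi]=\partial_\gamma H\avg\xi$, which is the first claim.

For the same reason the second derivatives of $y_t$ do not enter the Hessian. It is the mean of $(-1)^tD^2H$ applied to the first variations of $(y_t,\gamma_t)$. A variation $z^tx$ of $\gamma_t$ produces the variation $z^tX(z)x$ of $(y_t,\gamma_t)$, where
\[
X(z)x=\big((zI-A)^{-1}Bx,\ x\big).
\]
The two lists in \eqref{eq:kernel} vary $\gamma_t$ by $z^tx$ and by $(-1/z)^tx'$. As $(-1)^tz^t(-1/z)^t=1$, the left side of \eqref{eq:kernel} equals $D^2H[X(z)x,X(-1/z)x']$. Finally, $\chi(A)=0$ implies that $\chi(z)X(z)$ is a polynomial of degree at most $k$.
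\end{proof}

By the lemma, the bias near $G_a$ is $F(G_a+h\xi)=\frac12h^2D^2F(G_a)[\xi,\xi]+o(h^2)$ for $\xi\in Z$. Its size is
\[
b(a)=\max\Big\{\tfrac12\norm{D^2F(G_a)[\xi,\xi]}:\ \xi\in Z,\ \norm\xi_\infty\le1\Big\}.
\]
In \eqref{eq:kernel} the point $z=1$ describes the adaptivity, while the roots of unity $z\ne\pm1$ describe the bias. The next lemma, proved in Appendix \ref{app:barrier}, connects them.

\begin{lemma}\label{lem:interp}
Let $N\ge2k+3$ and $\omega=e^{2\pi \mathrm i/N}$. Every $R(z)=\sum_{|j|\le k}R_jz^j$ satisfies
\[
\norm{R(1)}\le2(k+1)\max_{1\le|j|\le k+1}\norm{R(\omega^j)}.
\]
\end{lemma}

\begin{theorem}\label{th:barrier}\textbf{Order barrier with a universal constant.}
Let $N\ge2k+3$ be even. Every sign-symmetric optimizer that forgets near $G_a$ satisfies
\[
b(a)\ \ge\ c_k\,\kappa\,\norm{P'(a)},\qquad c_k=\frac1{32(k+1)(7k+14)^k}.
\]
\end{theorem}
\begin{proof}
Fix unit vectors $x,x'$. Denote the left side of \eqref{eq:kernel} by $K(z)$, and put $\Delta(z)=\chi(z)\chi(-1/z)$. Then $K(1)=P'(a)[x,x']$.

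Let $z=\omega^j$ with $1\le|j|\le k+1$. Since $k+1<N/2$ we have $z\ne\pm1$. So the real and imaginary parts of both lists in \eqref{eq:kernel} lie in $Z$ and have norm at most $1$. By polarization, the Hessian applied to two such real lists has norm at most $4b(a)$. Hence $\norm{K(z)}\le16b(a)$.

For each root $\lambda$ of $\chi$,
\[
|(z-\lambda)(-1/z-\lambda)|=|1-\lambda^2+\lambda(z-1/z)|\le|1-\lambda^2|+\frac{4\pi|j|}N\le|1-\lambda^2|\,\frac{2+2\pi|j|}{|1-\lambda^N|}.
\]
The last step uses $|1-\lambda^N|\le\min\{2,\frac N2|1-\lambda^2|\}$. Multiplying over the roots gives $|\Delta(z)|\le|\Delta(1)|(7k+14)^k/\kappa$. Now Lemma \ref{lem:interp} yields
\[
\norm{K(1)}\,|\Delta(1)|=\norm{R(1)}\le2(k+1)\cdot16b(a)\cdot|\Delta(1)|\,\frac{(7k+14)^k}\kappa .
\]
Divide by $|\Delta(1)|\ne0$ and maximize over $x,x'$.
\end{proof}

The constant does not depend on the optimizer, its hyperparameters, the dimension or $N$. In terms of the weights the theorem reads as follows.

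\begin{corollary}\label{cor:weights}
In Theorem \ref{th:barrier} let $n=1$ and $P(a)\neq0$. There is $\xi\in Z$ with $\norm\xi_\infty\le1$ and the following property. For the losses
\[
f_t(w)=\tfrac12w^2+\big((-1)^ta+h\xi_t\big)w,
\]
whose average has the minimum $w_\star=0$, every limit $\hat w$ of a convergent run satisfies
\[
|\hat w-w_\star|\ge\Big(c_k\,\kappa\,\Big|\frac{P'(a)}{P(a)}\Big|-o(1)\Big)h^2\qquad(h\to0),
\]
for all learning rates and initial values. If the drift is invariant under positive rescaling of the gradients, then $|P'(a)/P(a)|=1/|a|$.
\end{corollary}
\begin{proof}
Choose $\xi$ that attains $b(a)$. By the implicit function theorem, for small $h$ the equation $F(G_a+h\xi+w\one)=0$ has exactly one solution in a fixed neighbourhood of $0$. By Lemma \ref{lem:hessian} it is $w=-h^2D^2F(G_a)[\xi,\xi]/(2P(a))+o(h^2)$. By Lemma \ref{lem:limit} a limit either equals this solution or lies outside the neighbourhood. For a scale-invariant drift, $P$ is homogeneous of degree $-1$.
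\end{proof}

\subsection{ADAM Attains the Barrier}
The moving average with factor $\beta$ maps a periodic input $x$ to the periodic output
\begin{equation}\label{eq:filter}
(\mathcal E_\beta x)_t=\frac{\sum_{j=0}^{N-1}\beta^jx_{t-j}}{\sum_{j=0}^{N-1}\beta^j}.
\end{equation}
It preserves the mean, and each weight is at least $\beta^N/N$. Subtracting this amount from every weight shows that
\begin{equation}\label{eq:damp}
\norm{\mathcal E_\beta x-\avg x}_\infty\le(1-\beta^N)\norm{x-\avg x}_\infty .
\end{equation}

Let $0\le l<k$ and $\beta_1,\dots,\beta_k\in[0,1)$. The \emph{cascade} passes $g$ through $l$ consecutive moving averages and $g^2$ through $k-l$ of them. Calling the outputs $m$ and $v$, it uses the component-wise update $U=m\,\phi(v)$ with $\phi$ from \eqref{eq:phi}. In the steady state
\[
m=\mathcal Mg,\quad v=\mathcal Vg^2,\qquad\mathcal M=\mathcal E_{\beta_l}\cdots\mathcal E_{\beta_1},\quad\mathcal V=\mathcal E_{\beta_k}\cdots\mathcal E_{\beta_{l+1}}.
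\]
RMSProp is the case $(l,k)=(0,1)$, and ADAM is the case $(1,2)$. For $n=1$ the matrix $A$ is triangular with diagonal entries $\pm\beta_i$. Accordingly we write $\kappa=\prod_i(1-\beta_i^N)$, also for odd $N$.

\begin{theorem}\label{th:adam}\textbf{Sharpness.}
Consider a cascade with $n=1$, $\epsilon\ge0$ and $\beta_k\ge\frac13$.
\begin{enumerate}
\item For every $N$ and every $G\ne0$, with $\bar v=\avg{g^2}$,
\begin{equation}\label{eq:driftadam}
F(G)=\avg{\phi(v)}\big(\avg g+e\big),\qquad|e|\le\kappa\,\norm{g-\avg g}_\infty\frac{\norm{g^2-\bar v}_\infty}{\bar v}.
\end{equation}
\item For even $N\ge2k+3$ and $a\ne0$ we have $P'(a)\neq0$ and
\[
c_k\,\kappa\,|P'(a)|\le b(a)\le17\,\kappa\,|P'(a)|.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Both functions in \eqref{eq:phi} satisfy, for $v,\bar v>0$,
\[
|\phi(v)-\phi(\bar v)|\le\phi(v)\frac{|v-\bar v|}{\bar v},\qquad v|\phi''(v)|\le\tfrac32|\phi'(v)|.
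\]
The first claim follows from \eqref{eq:damp} and the identity
\[
F=\avg g\avg{\phi(v)}+\avg{(m-\avg g)(\phi(v)-\phi(\bar v))}.
\]

For the second claim write $\kappa=\kappa_1\kappa_2$, where the two factors belong to $\mathcal M$ and $\mathcal V$. The filter $\mathcal E_\beta$ and its transpose multiply $(-1)^t$ by $(1-\beta)/(1+\beta)$. Let $\mu\le\kappa_1$ and $\nu\le\kappa_2$ be the resulting factors for $\mathcal M$ and $\mathcal V$. The assumption on $\beta_k$ gives $\mu\nu\le\frac12$. For $G=G_a+\xi$ and $\eta_t=(-1)^t\xi_t$,
\[
m=\mu a(-1)^t+\mathcal M\xi,\qquad v=a^2+2a\mathcal V\eta+\mathcal V\xi^2 .
\]
We expand $F=\avg{m\phi(v)}$ in $\xi$, with $\phi$ and its derivatives evaluated at $a^2$. The linear term gives $P(a)=\phi+2\mu\nu a^2\phi'$. Hence
\[
|P'(a)|=2|a|\,\big|(1+2\mu\nu)\phi'+2\mu\nu a^2\phi''\big|\ge2(1-\mu\nu)|a\phi'|\ge|a\phi'|.
\]
The quadratic term is
\[
2a\phi'\avg{\mathcal M\xi\cdot\mathcal V\eta}+\mu a\phi'\avg{(-1)^t\mathcal V\xi^2}+2\mu a^3\phi''\avg{(-1)^t(\mathcal V\eta)^2}.
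\]
Let $\xi\in Z$ with $\norm\xi_\infty\le1$. By \eqref{eq:damp} we have $|\mathcal M\xi|\le\kappa_1$, $|\mathcal V\eta-\avg\eta|\le2\kappa_2$ and $|(\mathcal V\eta)^2-\avg\eta^2|\le4\kappa_2$. Both $\mathcal M\xi$ and $(-1)^t$ have mean zero. So the three terms are bounded by $4$, $1$ and $12$ times $\kappa|a\phi'|$. The lower bound is Theorem \ref{th:barrier}.
\end{proof}

Formula \eqref{eq:driftadam} relates the incremental system to the batch system. On average, incremental ADAM is diagonally scaled batch gradient descent with a gradient error of order $\kappa$.

\begin{corollary}\label{cor:adam}
Let $w_\star\in\R^n$ be a local minimum of $f$ with positive definite Hessian. Consider a cascade with $\phi(v)=(v+\epsilon^2)^{-1/2}$ and $\epsilon>0$. There are $C,\kappa_0>0$, independent of the $\beta_i$, such that for $\kappa\le\kappa_0$ Theorem \ref{th:local} applies at a point $\hat w$ with $\norm{\hat w-w_\star}\le C\kappa$.

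In particular, if $(1-\beta_1^N)(1-\beta_2^N)\le\kappa_0$ and $\alpha$ is small, then incremental ADAM converges locally and exponentially to an $N$-cycle within $C(1-\beta_1^N)(1-\beta_2^N)+O(\alpha)$ of $w_\star$.
\end{corollary}
\begin{proof}
By \eqref{eq:filter}, in each component $e=F/\avg{\phi(v)}-\avg g$ is analytic in $(\beta,G)\in[0,1]^k\times\R^N$. It vanishes if some $\beta_i=1$, because then $m$ or $v$ is constant. So it is $\prod_i(1-\beta_i)$ times an analytic function. Near $w_\star$ we obtain
\[
\Phi(w)=E(w)\big(\nabla f(w)+e(w)\big),\qquad\norm e_{C^1}=O(\kappa),
\]
with a positive diagonal matrix $E(w)$. For small $\kappa$ the map $w\mapsto w-\nabla^2f(w_\star)^{-1}(\nabla f(w)+e(w))$ is a contraction of a fixed small ball around $w_\star$. Its fixed point $\hat w$ is a zero of $\Phi$ at distance $O(\kappa)$.

At this point $D\Phi=EH$ with $H=\nabla^2f+De$, and $H+H^\top$ is positive definite. If $EHx=\lambda x$ with $x\ne0$, then $\lambda\,x^*E^{-1}x=x^*Hx$. Hence $\operatorname{Re}\lambda>0$.
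\end{proof}

It suffices here that one of $\beta_1,\beta_2$ is close to $1$. No relation such as $\beta_1<\sqrt{\beta_2}$ is needed.

\section{Extension to General Training Data}\label{sec:general}
Theorem \ref{th:barrier} leaves open whether the barrier is peculiar to nearly alternating gradients. We now show that it is generic. We drop sign symmetry and the parity of $N$, and we allow any kind of adaptivity. In exchange, the optimizer is analytic and component-wise. Thus it is enough to consider $n=1$ and a state $s\in\R^k$.

Let the hyperparameters $\theta$ range over a compact box $\Theta$. Let $\Omega\subset\R^N$ be open and invariant under cyclic shifts, with $Z_\Omega=Z\cap\Omega$ non-empty and connected. We call $(T_\theta,U_\theta)$ an \emph{analytic family} if
\begin{itemize}
\item the optimizer forgets on $\Omega$ for $\theta$ in the interior of $\Theta$,
\item the steady state extends analytically in $(\theta,G)$ to a neighbourhood of $\Theta\times\Omega$,
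\item $T$ and $U$ are analytic in $(\theta,s,g)$ near these steady states.
\end{itemize}
On the boundary of $\Theta$, eigenvalues of $M$ may reach the unit circle.

For example, take buffers of the form
\begin{equation}\label{eq:ema}
s^i_{t+1}=\beta_is^i_t+(1-\beta_i)\,h_i(\beta,g_t,s^1_t,\dots,s^{i-1}_t),\qquad i=1,\dots,k,
\end{equation}
with arbitrary analytic functions $h_i$ and $U$. By \eqref{eq:filter} and induction on $i$ they form an analytic family over $[0,1]^k$, and $\det(I-M)=\prod_i(1-\beta_i^N)$. The original normalization of ADAM, and $\epsilon=0$, are covered by taking $\Omega=\R^N\setminus\{0\}$ and $\beta_2\ge\frac13$.

We write $\nabla_ZP$ for the gradient of the restriction of $P$ to $Z$.

\begin{theorem}\label{th:general}\textbf{Order barrier for general data.}
Consider an analytic family with $k$ buffers, and let $N\ge2k+3$.
\begin{enumerate}
\item Let $\theta(\delta)$ be analytic at $\delta=0$, with values in $\Theta$ for small $\delta\ge0$. For almost every $G\in Z_\Omega$ there is $c>0$ such that, for all small $\delta>0$,
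\[
|F_{\theta(\delta)}(G)|\ge c\,|\det(I-M_{\theta(\delta)}(G))|\,\norm{\nabla_ZP_{\theta(\delta)}(G)}.
\]
\item For every closed ball $\mathcal K$ of $Z$ with positive radius and $\mathcal K\subset Z_\Omega$ there is $c>0$ such that, for all $\theta\in\Theta$,
\[
\max_{\mathcal K}|F_\theta|\ge c\,\max_{\mathcal K}|\det(I-M_\theta)|\,\max_{\mathcal K}\norm{\nabla_ZP_\theta}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:barrier}.

\begin{corollary}\label{cor:generic}
In the first part of Theorem \ref{th:general}, assume that the optimizer forgets for $\delta>0$ and that $P_{\theta(0)}$ is not constant on $Z_\Omega$. Let $w_\star$ be a critical point of $f$ such that $G=G(w_\star)$ lies in $Z_\Omega$, outside a null set that does not depend on the losses. Then there is $c>0$ such that, for small $\delta>0$ and all learning rates, every run that settles satisfies
\[
\max_t|\hat w_t-w_\star|\ge c\,|\det(I-M(G))|\ge c\,\big(1-\rho(M(G))\big)^k .
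\]
\end{corollary}
\begin{proof}
By analyticity $\nabla_ZP_{\theta(0)}\ne0$ almost everywhere, so $|F(G)|\ge c'|\det(I-M(G))|$. The drift is Lipschitz near $G$, uniformly in $\delta$. If the limits lie in a fixed small neighbourhood of $w_\star$, Lemma \ref{lem:limit} gives
\[
|F(G)|=|F(G)-F(\hat G)|\le C\max_t|\hat w_t-w_\star|.
\]
Otherwise the claim holds after decreasing $c$, since the determinant is bounded.
\end{proof}

Suppose that $j$ of the buffers in \eqref{eq:ema} have the factor $1-\delta$ and the others have fixed factors below $1$. Then the error is at least of order $\delta^j$. Neither correction terms nor further fast buffers can raise this order while $N\ge2k+3$. This condition on $N$ is exact.

\begin{corollary}\label{cor:threshold}
Let $N\ge2$. An analytic component-wise optimizer with $k$ buffers that forgets on $\R^N$, is adaptive and has no bias exists if and only if $N\le2k+2$.
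\end{corollary}
\begin{proof}
For $N\ge2k+3$ apply Theorem \ref{th:general} to a constant family. For the converse we may leave buffers unused, so it suffices to treat $N=2k+2$ and $N=2k+1$. Let the buffers store $g_{t-1},\dots,g_{t-k}$, so that $M=0$.

For $N=2k+2$ put $\sigma_t=g_t+\dots+g_{t-k}$ and $U=\arctan\sigma_t$. On $Z$ we have $\sigma_{t+k+1}=-\sigma_t$, hence $F=0$. The gain $(k+1)\avg{(1+\sigma_t^2)^{-1}}$ is not constant on $Z$.

For $N=2k+1$ put $\psi(g)=(1+g^2)^{-1/2}$ and
\[
U=g_t\psi(g_t)+\sum_{j=1}^k\big(g_t\psi(g_{t-j})+g_{t-j}\psi(g_t)\big).
\]
Each ordered pair of indices occurs once per epoch. So $F=N\avg g\avg{\psi(g)}$, and the gain on $Z$ is $N\avg{\psi(g)}$.
\end{proof}

\section{Extension to Other Optimizers}\label{sec:other}
To apply Theorem \ref{th:barrier} to a given optimizer, one only has to compute the matrix $A$.

\subsection*{RMSProp and ADOPT}
RMSProp is a cascade and attains the barrier for $k=1$. ADOPT \cite{ADOPT}, without clipping, divides $g_t$ by $\max\{\sqrt{v_t},\epsilon\}$, where $v_t$ does not yet contain $g_t$. It applies momentum afterwards. A final moving average does not change the mean update, so the drift is that of an optimizer with one buffer. For $n=1$ and $|a|>\epsilon$ we obtain
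\[
b(a)\ge c_1(1-\beta_2^N)|P'(a)|,\qquad P(a)=\frac2{(1+\beta_2)|a|},
\]
for every $\beta_1$. Hence momentum before the normalization, as in ADAM, gains an order, and momentum after it does not.

\subsection*{AdaGrad}
The accumulator of AdaGrad \cite{Duchi} has the eigenvalue $1$ and does not forget, so the barrier does not apply. By Corollary \ref{cor:threshold}, an analytic component-wise optimizer that is adaptive and unbiased must either give up forgetting or keep at least $(N-2)/2$ buffers.

\subsection*{AdaDelta}
For AdaDelta \cite{Zeiler}, in the notation of \cite{Bock}, we have $J=I$, and both buffers equal $a^2$ at $G_a$. The matrix $A$ is triangular, with eigenvalues $\beta$ and $\beta'=1-(1-\beta)\epsilon^2/(a^2+\epsilon^2)$.

\subsection*{Shampoo and Muon}
Consider damped Shampoo \cite{Gupta} with gradient momentum $\beta_1$, and with both matrix statistics averaged with the factor $\beta_2$ and used in every step. It has the same polynomial $\chi$ as ADAM. Its matrix-valued state therefore cannot improve the order. Muon \cite{Jordan} with a fixed number of Newton--Schulz steps is smooth near $G_a$ for $a\ne0$, and it has $\chi(z)=z+\beta$.

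\subsection*{Conclusion}
Table \ref{tab:bounds} collects these bounds.

\begin{table}[h]
\centering
\caption{Lower bounds on $b(a)/\norm{P'(a)}$, up to the factor $c_k$}\label{tab:bounds}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & $k$ & Lower bound & Matching upper bound\\ \hline\hline
RMSProp & $1$ & $1-\beta^N$ & Theorem \ref{th:adam}\\ \hline
ADAM & $2$ & $(1-\beta_1^N)(1-\beta_2^N)$ & Theorem \ref{th:adam}\\ \hline
Cascade & $k$ & $\prod_i(1-\beta_i^N)$ & Theorem \ref{th:adam}\\ \hline
ADOPT & $1$ & $1-\beta_2^N$ & not claimed\\ \hline
AdaDelta & $2$ & $(1-\beta^N)(1-(\beta')^N)$ & not claimed\\ \hline
Shampoo & $2$ & $(1-\beta_1^N)(1-\beta_2^N)$ & not claimed\\ \hline
Muon & $1$ & $1-\beta^N$ & not claimed\\ \hline
\end{tabular}
\end{table}

\section{Conclusion and Discussion}\label{sec:conclusion}
In incremental mode the bias of an adaptive optimizer is bounded below by the eigenvalues of its own buffers, and ADAM meets this bound up to an absolute constant. The parameter $\beta_2$ does not occur in the batch stability bound of \cite{Bock}. In the incremental error, $\beta_1$ and $\beta_2$ enter in the same way.

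The bound also shows what additional memory can achieve. For $N=100$, one buffer with $\beta=0.999$ gives $\kappa\approx0.095$, and three of them in cascade give $\kappa\approx0.00086$. A single buffer with three times the averaging length only reaches $\kappa\approx0.033$. If an epoch is much longer than every averaging length, then $\kappa\approx1$, and a fixed number of buffers gains at most a constant factor.

The results have limits. Theorem \ref{th:barrier} bounds the leading Taylor coefficient of the bias near alternating gradients. Theorem \ref{th:general} bounds the bias itself, but its constant depends on the family and on $N$. The lower bounds on the weights concern runs that settle. The update rule must be time-invariant, since an optimizer that is told the epoch boundaries can freeze its scaling during each epoch. Finally, the order of the data is fixed. The lower bounds therefore constrain every guarantee that covers all orders, but they make no claim about the expected bias under random reshuffling or independent sampling.

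\appendices
\section{Barrier Proof}\label{app:barrier}
\begin{proof}[Proof of Lemma \ref{lem:interp}]
The function $\frac12(R(e^{\mathrm i\vartheta})+R(e^{-\mathrm i\vartheta}))$ is a polynomial of degree at most $k$ in $u=\sin^2(\vartheta/2)$. Put $m=k+1$ and $[j]=\sin(\pi j/N)$. The nodes $u_j=[j]^2$, $1\le j\le m$, are distinct. Lagrange interpolation at $u=0$ gives
\[
R(1)=\sum_{j=1}^mL_j\,\frac{R(\omega^j)+R(\omega^{-j})}2,\qquad L_j=\prod_{i\ne j}\frac{[i]^2}{[i-j][i+j]}.
\]
With $[j]!=[1]\cdots[j]$ we find
\[
|L_j|=\frac{[2j]}{[j]}\cdot\frac{([m]!)^2}{[m-j]!\,[m+j]!}=2\cos\frac{\pi j}N\ \prod_{i=1}^j\frac{[m+1-i]}{[m+i]}.
\]
We have $0<m+1-i<m+i$, and these two numbers add up to $2k+3\le N$. So every quotient is at most $1$, and $|L_j|\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}, part 1]
Let $h(\delta,G)=\sum_j\delta^jh_j(G)$ be a scalar or vector function that is analytic near $\{0\}\times Z_\Omega$. Let $\ord h$ be the least $j$ with $h_j\not\equiv0$ on $Z_\Omega$, or $\infty$ if there is none. Since $Z_\Omega$ is connected, $h(\cdot,G)$ vanishes to exactly this order for almost every $G$. A cyclic shift of $G$ does not change $\ord h$. By uniqueness, shifting $G$ shifts the steady state. Hence \emph{a quantity defined by the same formula at each time $t$ has an order that is independent of $t$}.

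Only finitely many such functions occur below. We fix $G$ outside all their exceptional null sets and let $\delta\downarrow0$. We may assume $\det(I-M)\not\equiv0$, so that $I-M$ is invertible for small $\delta>0$. It suffices to show, for every integer $0\le p\le\ord F$, that
\begin{equation}\label{eq:goal}
|\det(I-M)|\,\norm{\nabla_ZP}=O(\delta^p).
\end{equation}

\emph{Step 1: The Hessian in terms of the gain.}
Let $\Pi$ be the orthogonal projection onto $Z$. For lists $G'$ near $G$ write $F(G')=F(\Pi G')+\avg{g'}Q(G')$ with $Q$ analytic. Then $Q=P$ on $Z$, so $q=\nabla Q(G)$ satisfies $\Pi q=\nabla_ZP$. The function $F\circ\Pi$ is $\delta^p$ times an analytic function. For bounded $\xi,\eta$ this gives
\begin{equation}\label{eq:hessgain}
D^2F[\xi,\eta]=\avg\xi\,q^\top\eta+\avg\eta\,q^\top\xi+O(\delta^p).
\end{equation}

\emph{Step 2: Perturbations that leave no trace.}
Let $B_t=\partial_gT(s_t(G),g_t)$, and put $e_{t,1}=B_t$ and $e_{t,j+1}=A_{t+j}e_{t,j}$. Thus $e_{t,j}\in\R^k$ is the effect of the input at time $t$ on the state $j$ steps later. Let $\ell\in\{0,\dots,k\}$ be the largest number with
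\[
e_{t-1,1}\wedge e_{t-2,2}\wedge\dots\wedge e_{t-\ell,\ell}\not\equiv0 .
\]
It does not depend on $t$. For small $\delta>0$ there are unique numbers $c_{t,i}$ with
\begin{equation}\label{eq:relation}
e_{t,\ell+1}+\sum_{i=1}^\ell c_{t,i}\,e_{t+i,\ell+1-i}=0 .
\end{equation}
By Cramer's rule, $c_{t,i}$ times the wedge product at time $t+\ell+1$ is analytic. So $c_{t,i}$ is meromorphic in $\delta$, and its order is independent of $t$. With the unit vectors $\mathbf e_t$ of $\R^N$, indexed modulo $N$, define
\[
\xi^t=\mathbf e_t+\sum_{i=1}^\ell c_{t,i}\,\mathbf e_{t+i}.
\]
Start the linearized recursion from the state $0$ at time $t$, with input $\xi^t$. By \eqref{eq:relation} it returns to $0$ at time $t+\ell+1$, and it stays there until time $t+N$. This solution is periodic. Since $I-M$ is invertible, it is the derivative of the steady state in the direction $\xi^t$. So the variations of both state and input vanish outside the window $\{t,\dots,t+k\}$.

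Again because $I-M$ is invertible, there are periodic row vectors $\Lambda_\tau$ with $\Lambda_\tau=\partial_sU(s_\tau(G),g_\tau)+\Lambda_{\tau+1}A_\tau$. Put
\[
H_\tau(s,g)=U(s,g)+\Lambda_{\tau+1}T(s,g)-\Lambda_\tau s .
\]
Then $NF(G')=\sum_\tau H_\tau(s_\tau(G'),g'_\tau)$ for all $G'$, and $\partial_sH_\tau=0$ at $G'=G$. As in Lemma \ref{lem:hessian}, $ND^2F$ is the sum of the forms $D^2H_\tau$ applied to the first variations at time $\tau$. Hence
\begin{equation}\label{eq:orth}
D^2F[\xi^t,\xi^{t'}]=0\qquad\text{for }t'=t+k+1\text{ and }t'=t+k+2,
\end{equation}
because in both cases the windows are disjoint modulo $N$. This is where $N\ge2k+3$ is used.

\emph{Step 3: These perturbations form a bounded basis.}
Define $N\times N$ matrices by $C_i\mathbf e_t=c_{t,i}\mathbf e_{t+i}$ and $\Xi(z)=I+\sum_{i=1}^\ell z^iC_i$. The columns of $\Xi=\Xi(1)$ are the $\xi^t$.

Let $\mathcal A$ act on $(\R^k)^N$ by $(\mathcal Ay)_{t+1}=A_ty_t$. Then $\det(I-\mathcal A)=\det(I-M)$. The eigenvalues of $\mathcal A$ have modulus at most $1$, since $\rho(M)\le1$ on all of $\Theta$. Place $e_{t,j}$ in the component $t+j$. By \eqref{eq:relation}, these vectors with $1\le j\le\ell$ form a basis of an $\mathcal A$-invariant subspace. Let $\mathcal A_0$ be the restriction to it.

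Grouping the basis by $j$ makes $\mathcal A_0$ a block companion matrix. It has identity blocks below the diagonal, and its last block column is $-C_\ell,\dots,-C_1$ from top to bottom. In $I-z\mathcal A_0$, add $z$ times each block row to the next one, starting at the top. This gives
\[
\det\Xi(z)=\det(I-z\mathcal A_0).
\]
The eigenvalues of $\mathcal A_0$ are among those of $\mathcal A$, with multiplicity. Therefore
\begin{equation}\label{eq:det}
|\det\Xi(z)|\le(1+|z|)^{Nk},\qquad|\det(I-M)|\le2^{Nk}|\det\Xi| .
\end{equation}

We claim that $\Xi$ stays bounded as $\delta\downarrow0$. Otherwise let $r>0$ be the largest pole order of the $c_{t,i}$, and let $i_0$ be the least index $i$ at which it occurs. Then $\delta^r\Xi(z)\to\sum_{i\ge i_0}z^i\bar C_i$. The pole order does not depend on $t$. So $\bar C_{i_0}$ is a cyclic shift with non-zero weights, and it is invertible. Hence the limit has non-zero determinant for small $z\ne0$. But \eqref{eq:det} gives $\det(\delta^r\Xi(z))\to0$, a contradiction.

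\emph{Step 4: Comparison.}
Put $x_t=\avg{\xi^t}$ and $y_t=q^\top\xi^t$, so that $x=\Xi^\top\one/N$ and $y=\Xi^\top q$. By \eqref{eq:det} the matrix $\Xi$ is invertible, so $x\ne0$. As with the $c_{t,i}$, the order of $x_t$ is independent of $t$. It is therefore a finite number $\nu$.

Since the $\xi^t$ are bounded, \eqref{eq:hessgain} and \eqref{eq:orth} give
\[
\frac{y_t}{x_t}+\frac{y_{t'}}{x_{t'}}=O(\delta^{p-2\nu})\qquad\text{for }t'=t+k+1\text{ and }t'=t+k+2 .
\]
Subtracting the two relations shows that consecutive quotients, and hence all quotients, differ by $O(\delta^{p-2\nu})$. Either relation then gives $y_t/x_t=O(\delta^{p-2\nu})$. Thus $\norm x\norm y=O(\delta^p)$.

Let $V$ be the matrix whose columns are $\one/N$, $q$, and $N-2$ orthonormal vectors orthogonal to both. Then $|\det V|=\norm{\Pi q}/\sqrt N$. Hadamard's inequality for $\Xi^\top V$ yields
\[
|\det\Xi|\,\norm{\nabla_ZP}\le\sqrt N\,\norm x\norm y\,\norm\Xi^{N-2}=O(\delta^p).
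\]
Together with \eqref{eq:det} this proves \eqref{eq:goal}. Equivalently,
\begin{equation}\label{eq:orders}
\ord F\le\ord\det(I-M)+\ord\nabla_ZP,
\end{equation}
which is the first part.
\end{proof}

For the second part we use two standard facts \cite{Hironaka,BM}. Bounded subanalytic sets are closed under finite unions, intersections, differences and projections. If a point lies in the closure of a subanalytic set, there is a curve that is analytic at $\delta=0$, passes through the point at $\delta=0$, and lies in the set for small $\delta>0$.

\begin{proof}[Proof of Theorem \ref{th:general}, part 2]
Denote the three maxima by $u_1(\theta),u_2(\theta),u_3(\theta)$. By the first fact, the set
\[
\{(\theta,c)\in\Theta\times(0,1]:\ u_1(\theta)<c\,u_2(\theta)u_3(\theta)\}
\]
is subanalytic. If the claim fails, its closure contains a point $(\theta_0,0)$. The second fact gives an analytic curve $\theta(\delta)$ along which $u_2u_3>0$ and $u_1/(u_2u_3)\to0$.

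A non-zero analytic function on $Z_\Omega$ cannot vanish on all of $\mathcal K$. So along the curve each maximum is comparable to $\delta$ raised to the order of the corresponding function, or vanishes if that order is infinite. This contradicts \eqref{eq:orders}.
\end{proof}

\section{Convergence Proof}\label{app:local}
\begin{proof}[Proof of Theorem \ref{th:local}]
First let $\zeta_t=1$. One epoch is a map
\[
(s,w)\mapsto\big(Y(\alpha,s,w),\ w-\alpha W(\alpha,s,w)\big),
\]
where $Y$ and $W$ are $C^1$ near $(0,\hat s,\hat w)$ and $\hat s=s_0(G(\hat w))$. At this point $Y_s=M$. The derivative of the steady state with respect to $w$ is $L=(I-M)^{-1}Y_w$, and $W_w+W_sL=ND\Phi(\hat w)$.

The last matrix is invertible, and it is the Schur complement for the system $Y=s$, $W=0$. So this system has a solution $(s_\alpha,w_\alpha)=(\hat s,\hat w)+O(\alpha)$, which is an $N$-cycle of the algorithm.

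Put $x=w-w_\alpha$ and $y=s-s_\alpha-Lx$. Choose norms and $\gamma>0$ such that $|M|\le1-\gamma$ and $|I-\alpha ND\Phi(\hat w)|\le1-\gamma\alpha$ for small $\alpha$. On a convex neighbourhood in which the derivatives of $Y$ and $W$ vary by at most $\eta\le1$, one epoch gives
\begin{align*}
|x^+|&\le(1-\gamma\alpha)|x|+C\alpha\big(|y|+\eta|x|\big),\\
|y^+|&\le(1-\gamma)|y|+C(\eta+\alpha)\big(|x|+|y|\big).
\end{align*}
Let $V=\max\{|x|,\Gamma|y|\}$. Choose first $\Gamma$ large, and then $\eta$ and $\alpha$ small. We obtain $V^+\le(1-\gamma\alpha/2)V$ on a set $\{V\le r\}$, where $r>0$ does not depend on $\alpha$.

The factors $\zeta_t$ add at most $C'\alpha\sigma^j$ to this estimate in epoch $j$, for some $\sigma<1$. For small $\alpha$, a run that enters $\{V\le r/2\}$ therefore stays in $\{V\le r\}$ and converges exponentially.

For $\alpha=0$ and $w_0=\hat w$, forgetting brings the run into $\{V<r/4\}$ after finitely many epochs. By continuity, the run is in $\{V\le r/2\}$ at that time whenever $\alpha$ is small and $w_0$ is close to $\hat w$.
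\end{proof}

\end{document}
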